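# One neuron at a time: an elementary solution of gradient flow in the random feature model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodin and Macris expressed the training and test errors of the random feature model, at all times of gradient flow, through spectral measures whose Stieltjes transforms solve ten algebraic equations. Their derivation uses a $13\times13$ linear pencil, an operator-valued fixed point equation and computer algebra. We give a short proof that can be checked by hand. Removing one neuron yields four scalar relations, transposing the model yields a fifth, and the resolvent identity closes the system. The argument also identifies the relevant root and gives all two-variable transforms in closed form. An appendix uses the same computation to prove the concentration and gaussian equivalence hypotheses of the original result.

## 1 Introduction

The test error of a learning model can be non-monotone in the number of parameters, the number of samples and the training time [2, 3]. The random feature model [4] displays all three effects. Mei and Montanari [5] determined its high-dimensional errors at the end of training, and Bodin and Macris [1, Result 3.1] obtained the whole trajectory. They embed the required matrix products in a $13\times13$ block matrix and apply a fixed point equation from free probability, which they extend to their setting by the replica method. This produces 39 scalar equations, reduced to ten by computer.

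Several other routes have appeared since. The closest is the shorter derivation by the same authors [6], which passes through a gaussian covariate model and a smaller pencil. It still rests on the pencil fixed point equation and on gaussian equivalence. Atanasov et al. [7] obtain two-resolvent equivalents for linear random features by summing planar diagrams. Li and Goldenfeld [8] treat non-linear features by dynamical mean-field theory, assuming gaussian local fields. Latourelle-Vigeant and Paquette [9] develop a rigorous existence and stability theory for pencils and apply it to the ridge estimator.

In this note we prove the result of [1] by working directly with scalar traces. Our contributions are the following.

**a.** We prove Result 3.1 of [1], with all ten equations, for all parameters and all $t\ge0$. The only probabilistic inputs are the variance of a gaussian quadratic form and the usual bound on the norm of a gaussian matrix.

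**b.** We solve the system (Result 3.2). One monotone scalar equation selects the root, which was chosen by a numerical criterion in [1]. The two-variable unknowns are then explicit.

**c.** We show that the hypotheses of [1] hold for every centered square-integrable activation (Result 3.3). This supplement is proved in the appendix and is not used for **a** or **b**.

The tools are classical. Leave-one-out arguments were applied to random features in [10, 5], and a cavity computation of the static errors appears in [11]. A product of two Stieltjes transforms serves as the basic unknown already in [5]. Our key relation (15d) is the cross-validation identity of [12], taken at two ridge parameters and applied to *neurons*. A two-parameter relation of this kind between training and test errors appears in [6]. What we add is the observation that the neuron version, together with transposition and the resolvent identity, determines every trace in the dynamics. The appendix borrows concentration of non-linear quadratic forms from [10] and $L^2$ approximation of the non-linearity from [15].

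## 2 Random feature model

### 2.1 Model description

**Data and network.** Let $X\in\mathbb R^{n\times d}$, $\Theta\in\mathbb R^{N\times d}$ and $\beta\in\mathbb R^d$ have independent standard gaussian entries. The labels are $Y=X\beta/\sqrt d+\xi$, with independent noise $\xi\sim\mathcal N(0,s^2I_n)$. The features are $Z=\sigma(X\Theta^T/\sqrt d)$, with $\sigma$ applied entrywise. For $G\sim\mathcal N(0,1)$ we suppose that $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2<\infty$, and we set $\mu=\mathbb E\,G\sigma(G)$ and $\nu^2=\mathbb E\sigma(G)^2-\mu^2$.

Limits are taken with $N/d\to\psi>0$ and $n/d\to\phi>0$, and $c=\phi/\psi$. We write
$$A=Z/\sqrt N,\qquad P=X/\sqrt N,\qquad T=\Theta/\sqrt d,\qquad M=A^TA,\qquad R_x=(M-x)^{-1}.$$

**Errors and gradient flow.** For $\lambda>0$ and a fresh sample $(x_0,y_0)$, let
$$\mathcal H^{\rm train}_t=\frac1n\|Y-Aa_t\|^2+\frac\lambda N\|a_t\|^2,\qquad \mathcal H^{\rm test}_t=\mathbb E_{x_0,y_0}\Big(y_0-\frac{\sigma(Tx_0)^Ta_t}{\sqrt N}\Big)^2. \tag{1}$$
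The weights start from an independent $a_0\sim\mathcal N(0,r^2I_N)$ and follow
$$\dot a_t=-(M+\delta)a_t+A^TY,\qquad \delta=\lambda n/N. \tag{2}$$
Put $k=T\beta/\sqrt d$ and
$$g(t)=k^Ta_t/\sqrt N,\qquad h(t)=\|T^Ta_t\|^2/N,\qquad l(t)=\|a_t\|^2/N.$$
As in [1], the theoretical test error is built on
$$\mathcal H^{\rm lin}_t=s^2+\|\beta\|^2/d-2\mu g(t)+\mu^2h(t)+\nu^2l(t). \tag{3}$$
This is exactly the test error when $\sigma(Tx_0)$ is replaced by $\mu Tx_0$ plus independent $\mathcal N(0,\nu^2I_N)$ noise. Appendix A.5 compares it with $\mathcal H^{\rm test}_t$.

### 2.2 Cauchy integral representations

With $v=a_0/\sqrt N$ and $b=A^TY/\sqrt N$, the solution of (2) is
$$\frac{a_t}{\sqrt N}=e_t(M)v+f_t(M)b,\qquad e_t(x)=e^{-t(x+\delta)},\qquad f_t(x)=\frac{1-e_t(x)}{x+\delta}. \tag{4}$$
The errors therefore involve the eight functions
$$\begin{gathered}G_0=k^TR_xv,\quad K=k^TR_xb,\quad L_0=v^TR_xv,\quad U_0=b^TR_xv,\quad V=b^TR_xb,\\ H_0=v^TR_xTT^TR_yv,\quad Q_0=v^TR_xTT^TR_yb,\quad W=b^TR_xTT^TR_yb.\end{gathered} \tag{5}$$
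Let $\mathcal R_x=-\oint\frac{dx}{2\pi i}$ on a contour around the spectrum, so that $\varphi(M)=\mathcal R_x\{\varphi(x)R_x\}$ for entire $\varphi$. Substituting (4) and expanding the squares gives
$$\begin{aligned}g(t)&=\mathcal R_x\{e_tG_0+f_tK\},\\ l(t)&=\mathcal R_x\{e_t^2L_0+2e_tf_tU_0+f_t^2V\},\\ h(t)&=\mathcal R_x\mathcal R_y\{e_t(x)e_t(y)H_0+2e_t(x)f_t(y)Q_0+f_t(x)f_t(y)W\},\\ \mathcal H^{\rm train}_t&=\tfrac1n\|Y\|^2+\tfrac Nn\,\mathcal R_x\{(x+\delta)e_{2t}L_0-2e_{2t}U_0-f_{2t}V\}.\end{aligned} \tag{6}$$
The last line uses $n\mathcal H^{\rm train}_t=\|Y\|^2-2Y^TAa_t+a_t^T(M+\delta)a_t$ and $(x+\delta)f_t^2-2f_t=-f_{2t}$.

### 2.3 High-dimensional framework

The hypotheses and the definition of [1] are as follows.

**Assumptions 2.1.**

1. The functions (5) concentrate around deterministic pointwise limits, denoted by a bar.
2. These limits are holomorphic, in each variable, off a bounded subset of $\mathbb R_+$.
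3. (Gaussian equivalence [13, 14].) The limits are unchanged if $Z$ is replaced by $Z_{\rm lin}=\mu X\Theta^T/\sqrt d+\nu\Omega$, where $\Omega$ is an independent standard gaussian matrix.

**Definition 2.1.** The theoretical errors $\bar{\mathcal H}^{\rm test}_t$ and $\bar{\mathcal H}^{\rm train}_t$ are obtained from (3) and (6) by replacing the functions (5) by their limits, and $\|\beta\|^2/d$, $\|Y\|^2/n$, $n/N$, $\delta$ by $1$, $1+s^2$, $c$, $c\lambda$.

## 3 Results and insights

### 3.1 Main results

The Stieltjes transform of a measure $\rho$ is $\int\frac{\rho(d\omega)}{\omega-x}$ in one variable and $\iint\frac{\rho(d\omega,d\omega')}{(\omega-x)(\omega'-y)}$ in two. We write $g_x,h_x,\tau_x$ for the unknowns called $g_1^x,h_4^x,t_1^x$ in [1], and abbreviate
$$u_x=c-1-xg_x,\qquad p_x=1-\mu\tau_x,\qquad m_x=g_xp_x,\qquad w=cq_4.$$

**Result 3.1 (Bodin and Macris).** *Under Assumptions 2.1, for all $t\ge0$,*
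$$\begin{aligned}\bar{\mathcal H}^{\rm test}_t&=1+s^2-2\mu\bar g(t)+\mu^2\bar h(t)+\nu^2\bar l(t),\\ \bar{\mathcal H}^{\rm train}_t&=1+s^2+\frac1c\int(\omega+\delta)e_{2t}\,d\rho_{\bar L_0}-\frac1c\int f_{2t}\,d\rho_{\bar V},\\ \bar g(t)&=\int f_t\,d\rho_{\bar K},\qquad \bar l(t)=\int e_t^2\,d\rho_{\bar L_0}+\int f_t^2\,d\rho_{\bar V},\\ \bar h(t)&=\iint e_t(\omega)e_t(\omega')\,d\rho_{\bar H_0}+\iint f_t(\omega)f_t(\omega')\,d\rho_{\bar W}.\end{aligned} \tag{7}$$
*The five measures are finite, possibly signed, compactly supported, and characterized by their Stieltjes transforms*
$$\bar K=\tau_x,\quad \bar L_0=r^2g_x,\quad \bar V=s^2(1+xg_x)+c-h_x,\quad \bar H_0=r^2q_1,\quad \bar W=s^2cq_4+q_2. \tag{8}$$
*For $x,y\in\mathbb C\setminus\mathbb R_+$, the one-variable functions satisfy*
$$\tau_x=\mu\psi g_xh_x, \tag{E1}$$
$$h_x=u_x(1-\mu^2\psi g_xh_x), \tag{E2}$$
$$1=g_x(\mu^2h_x+\nu^2u_x-x), \tag{E3}$$
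*and the same three equations at $y$. The functions $q_1,q_2,q_4,q_5$ are symmetric in $(x,y)$ and satisfy*
$$q_1(\mu^2h_x+\nu^2u_x-x)=g_y(1-\mu\tau_x-\mu\tau_y+\mu^2q_2+\nu^2cq_4), \tag{E4}$$
$$q_2=\mu\psi u_x(-\mu g_xq_2+\mu h_yq_1+g_x\tau_y)+cq_4p_y, \tag{E5}$$
$$\phi q_4(1+\mu^2g_xp_x+\nu^2g_x)=u_y(\mu^2q_5+\psi\nu^2q_1), \tag{E6}$$
$$q_5(1+\mu^2\psi g_xu_x)=\psi p_y(\mu^2\phi g_xg_yq_4+\psi g_xg_y+q_1). \tag{E7}$$

These are the ten equations of [1], in the same order. The next result says which solution is meant.

**Result 3.2 (Explicit solution).** *Let $\chi(\zeta)=\frac{\mu^2\zeta}{1+\mu^2\psi\zeta}+\nu^2\zeta$. For each $x<0$, exactly one $\zeta=\zeta_x\ge0$ satisfies*
$$-x\zeta=(1-\chi(\zeta))(c-\chi(\zeta)),\qquad \chi(\zeta)\le\min(1,c). \tag{9}$$
*The functions of Result 3.1 are the analytic continuations of*
$$u_x=c-\chi(\zeta_x),\quad g_x=\frac{\zeta_x}{u_x},\quad p_x=\frac1{1+\mu^2\psi\zeta_x},\quad h_x=u_xp_x,\quad \tau_x=\mu\psi\zeta_xp_x,$$
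$$q_1=\frac{m_x-m_y}{x-y},\qquad w=\frac{xm_x-ym_y}{x-y}, \tag{10}$$
$$q_2=p_xp_y\big[w+\mu^2\psi u_xu_y(q_1+\psi g_xg_y)\big],\qquad q_5=\psi p_xp_y\big[q_1+\psi g_xg_y(1+\mu^2w)\big]. \tag{11}$$

Letting $t\to\infty$ in (7), by dominated convergence, also recovers [1, Result 3.2]:
$$\bar{\mathcal H}^{\rm test}_\infty=1+s^2-2\mu\bar K(-\delta)+\mu^2\bar W(-\delta,-\delta)+\nu^2\bar V'(-\delta),\qquad \bar{\mathcal H}^{\rm train}_\infty=1+s^2-\tfrac1c\bar V(-\delta).$$

**Result 3.3 (The assumptions hold).** *For every $\sigma$ as in Sect. 2.1, Assumptions 2.1 hold, with limits in probability at each $x,y\in\mathbb C\setminus\mathbb R_+$. For each $t\in(0,\infty]$, $\mathcal H_t^{\rm train}\to\bar{\mathcal H}_t^{\rm train}$ in probability. If $\mathbb E\sigma(\varrho G)^2<\infty$ for some $\varrho>1$, the same is true of the test error.*

### 3.2 Insights

The apparent difficulty lies in the traces with two resolvents. In $q_1$ and $q_4$, cyclicity of the trace brings the two resolvents together, so these are divided differences. The function $q_5$ does not enter (8). Only $q_2$ needs an idea.

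Regard the *neurons* as data points, and use ridge regression to predict the weight vector of a neuron from its column of activations. The coefficient matrix is $AR_xT$, and the matrix of residuals is $-xR_xT$. The in-sample error of this regression is thus expressed by $q_1$, while its out-of-sample error contains $q_2$. Cross-validation relates the two, and this relation is (E4).

## 4 Proofs and analytical derivations

We prove Results 3.1 and 3.2 together. By the third assumption we may take $Z=Z_{\rm lin}$, that is, $A=\mu PT^T+\nu\Omega/\sqrt N$. We use two standard facts.

- The norm of a standard gaussian $n_1\times n_2$ matrix exceeds $\sqrt{n_1}+\sqrt{n_2}+z$ with probability at most $e^{-z^2/2}$ [16].
- For a standard gaussian vector $\gamma$ and a fixed matrix $B$, the form $\gamma^TB\gamma$ has mean $\operatorname{Tr}B$ and variance at most $2\|B\|_F^2$.

Call a sequence of random variables *tame* if each of its moments is bounded uniformly in $d$. For example, $\|P\|$ and $\|T\|$ are tame. Between tame variables, $\approx$ means that the difference tends to zero in probability, or equivalently in $L^1$. Such relations can be added and multiplied. They can also be averaged over the neurons, since the error has the same law for each neuron.

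### 4.1 Removing one neuron

Fix $x,y<0$ and put
$$S_x=I-AR_xA^T=-x(AA^T-x)^{-1},\qquad F_x=AR_xT.$$
Whatever $A$ is, we have $0\prec R_x\preceq|x|^{-1}I$, $\;0\prec S_x\preceq I$ and $\|AR_x\|\le|x|^{-1/2}$. Hence the following traces are tame:
$$\begin{gathered}\hat g_x=\tfrac1N\operatorname{Tr}R_x,\qquad \hat u_x=\tfrac1N\operatorname{Tr}S_x=\tfrac nN-1-x\hat g_x,\\ \hat m_x=\tfrac1N\operatorname{Tr}T^TR_xT,\qquad \hat h_x=\tfrac1d\operatorname{Tr}P^TS_xP,\qquad \hat\tau_x=\tfrac1d\operatorname{Tr}P^TF_x,\\ \hat q_1=\tfrac1N\operatorname{Tr}T^TR_xR_yT,\qquad \hat w=\tfrac1N\operatorname{Tr}F_xF_y^T,\qquad \hat q_2=\tfrac1d\operatorname{Tr}P^TF_xF_y^TP.\end{gathered} \tag{12}$$

Neuron $i$ consists of the vectors $\alpha=A\mathbf e_i$ and $\vartheta=T^T\mathbf e_i$. A prime marks a matrix computed without this neuron. By block inversion, the $i$-th column of $R_x$ is $(R_x)_{ii}\,(1,-R_x'A'^T\alpha)$, with coordinate $i$ listed first, and
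$$\frac1{(R_x)_{ii}}=\alpha^TS_x'\alpha-x,\qquad AR_x\mathbf e_i=(R_x)_{ii}\,S_x'\alpha,\qquad T^TR_x\mathbf e_i=(R_x)_{ii}\,(\vartheta-F_x'^T\alpha). \tag{13}$$
Moreover $R_x-(0\oplus R_x')$ has rank one. So $S_x-S_x'$ and $F_x-F_x'$ have rank at most one and tame norm, and primes can be dropped inside normalized traces.

We have $\vartheta\sim\mathcal N(0,I_d/d)$ and $\alpha=\mu P\vartheta+\nu\Omega\mathbf e_i/\sqrt N$. Let $B$ be a matrix of the appropriate size and of tame norm, depending only on $X$ and the other neurons. The variance bound gives
$$\alpha^TB\alpha\approx\frac{\mu^2}d\operatorname{Tr}P^TBP+\frac{\nu^2}N\operatorname{Tr}B,\qquad \alpha^TB\vartheta\approx\frac\mu d\operatorname{Tr}P^TB,\qquad \vartheta^T\vartheta\approx1. \tag{14}$$

In particular $1/(R_x)_{ii}\approx\mu^2\hat h_x+\nu^2\hat u_x-x$. Both sides are at least $|x|$, so we may invert. Averaging over $i$ then shows that
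$$(R_x)_{ii}\approx\hat g_x\approx(\mu^2\hat h_x+\nu^2\hat u_x-x)^{-1}. \tag{15a}$$
Now write three of the traces as sums over neurons, insert (13), and apply (14):
$$\hat\tau_x=\frac1d\sum_i(R_x)_{ii}\,\alpha^TS_x'P\vartheta\approx\mu\psi\,\hat g_x\hat h_x, \tag{15b}$$
$$\hat m_x=\frac1N\sum_i(R_x)_{ii}\,\vartheta^T(\vartheta-F_x'^T\alpha)\approx\hat g_x(1-\mu\hat\tau_x), \tag{15c}$$
$$\begin{aligned}\hat q_1&=\frac1N\sum_i(R_x)_{ii}(R_y)_{ii}\,(\vartheta-F_x'^T\alpha)^T(\vartheta-F_y'^T\alpha)\\&\approx\hat g_x\hat g_y\,(1-\mu\hat\tau_x-\mu\hat\tau_y+\mu^2\hat q_2+\nu^2\hat w).\end{aligned} \tag{15d}$$

Finally, $Z^T$ is the feature matrix of the same model with $(X,n)$ and $(\Theta,N)$ exchanged. Consider that model at the point $\tilde x=Nx/n$. This point stays in a compact subset of $(-\infty,0)$, so the estimates above apply. The resolvent there is $-S_x/\tilde x$, so the traces $\hat g$ and $\hat m$ become $-\hat u_x/x$ and $-\hat h_x/x$. The trace
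$$\hat\tau_x=d^{-3/2}\operatorname{Tr}X^TZ(Z^TZ-Nx)^{-1}\Theta$$
is unchanged. Thus (15c) for the transposed model reads
$$\hat h_x\approx\hat u_x(1-\mu\hat\tau_x). \tag{15e}$$

### 4.2 Limits on the negative axis

The vector $(\hat g_x,\hat h_x,\hat\tau_x)$ is tight. By (15a), (15b) and (15e), each of its subsequential limit laws is carried by the solutions of (E1)–(E3) with $g_x,u_x\ge0$. For such a solution put $\zeta_x=g_xu_x$. Equations (E1) and (E2), followed by (E3), give
$$h_x=u_xp_x,\qquad \frac1{p_x}=1+\mu^2\psi\zeta_x,\qquad -xg_x=1-\chi(\zeta_x),\qquad u_x=c-\chi(\zeta_x). \tag{16}$$
The last two quantities are non-negative, and their product gives (9).

The function $\chi$ is non-decreasing. On the interval $\{\zeta\ge0:\chi(\zeta)\le\min(1,c)\}$, the left side of (9) is strictly increasing and the right side is non-increasing. So $\zeta_x$ is unique, and it determines the solution through (16) and (E1). Hence $(\hat g_x,\hat h_x,\hat\tau_x)$ converges in probability to this solution, and $\hat m_x\to m_x$ by (15c). Note that $g_x>0$ by (E3). Also $u_x>0$, since $u_x=0$ would give $\zeta_x=0$ and then $u_x=c$.

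For $x\ne y$, the identities
$$R_xR_y=\frac{R_x-R_y}{x-y},\qquad R_xMR_y=\frac{xR_x-yR_y}{x-y}$$
show that $\hat q_1$ and $\hat w$ converge to the expressions (10).

If $\mu\ne0$, (15d) now shows that $\hat q_2$ converges to the unique $q_2$ solving (E4). If $\mu=0$, then $P$ is independent of $F_x$ and $F_y$. The variance bound, applied to the columns of $P$, then gives $\hat q_2\approx\hat w$, in agreement with (11).

### 4.3 Recovering the remaining equations

All the limits are now determined, and it remains to match them with the stated system. By (16) and (E1), equations (E5) and (E7) are rearrangements of the two formulas (11). It therefore suffices to check that (10) and (11) satisfy (E4) and (E6). This also identifies the limit of $\hat q_2$ with (11) when $\mu\neq0$.

Put $\Pi=p_xp_y$ and $\kappa=\mu^2\Pi+\nu^2$. From (16) and (E3),
$$\mu^2\psi m_xu_x=1-p_x,\qquad \frac1{g_x}=u_x(\mu^2p_x+\nu^2)-x,\qquad \frac c{u_x}=1+\mu^2m_x+\nu^2g_x, \tag{17}$$
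$$p_x-p_y=-\mu^2\psi\Pi\,(\zeta_x-\zeta_y),\qquad u_x-u_y=-\kappa\,(\zeta_x-\zeta_y). \tag{18}$$
After substituting (11) and using (17), equations (E4) and (E6) become
$$\Pi+\kappa w+\Big(\mu^4\psi\Pi u_xu_y-\frac1{g_xg_y}\Big)q_1=0,\qquad \mu^2\psi m_xm_y(1+\mu^2w)+\kappa q_1-\frac{cw}{u_xu_y}=0.$$
Both left sides are linear forms in $(1,q_1,w)$ with coefficients symmetric in $x,y$. By (10),
$$(x-y)(1,q_1,w)=(x,m_x,xm_x)-(y,m_y,ym_y).$$
So we need only show that each form, evaluated at $(x,m_x,xm_x)$, is symmetric in $x,y$.

*First form.* Let $D=c-1-u_x-u_y$. By (17) and $xg_x=c-1-u_x$, the value is $\Phi_{xy}=x\Pi+yp_x+\kappa Dp_x$. Hence
$$\Phi_{xy}-\Phi_{yx}=\kappa D(p_x-p_y)-\mu^2\psi\Pi\,(x\zeta_x-y\zeta_y).$$
Since $x\zeta_x=u_x(c-1-u_x)$, we have $x\zeta_x-y\zeta_y=D(u_x-u_y)$. The difference vanishes by (18).

*Second form.* By (17), the value is
$$\Psi_{xy}=\kappa m_x-xg_x\Pi\Big(\frac c{u_xu_y}+\mu^2\nu^2\psi g_xg_y\Big).$$
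Use $xg_x-yg_y=u_y-u_x$, and then the last identity of (17) for $c/u_y-c/u_x$. This gives
$$\Psi_{xy}-\Psi_{yx}=\nu^2\Big[m_x-m_y-\Pi\big(g_x-g_y+\mu^2\psi g_xg_y(u_y-u_x)\big)\Big].$$
The factor multiplying $\Pi$ equals $g_x/p_y-g_y/p_x$, so the bracket vanishes.

Thus (E1)–(E7) hold for distinct $x,y<0$. The symmetry of the $q$'s is visible in (10) and (11).

### 4.4 From traces to learning curves

Choose a constant $\Lambda$ such that $\|A\|^2,\|P\|^2,\|T\|^2\le\Lambda$ with probability tending to one, and work on this event. Each of
$$\hat g_x,\qquad 1+x\hat g_x,\qquad \hat\tau_x,\qquad \tfrac1d\operatorname{Tr}P^TP-\hat h_x,\qquad \hat q_1,\qquad \hat w,\qquad \hat q_2$$
has the form $\frac1N\operatorname{Tr}R_xB$ or $\frac1N\operatorname{Tr}R_xBR_yC$, with $B$ and $C$ of bounded norm and not depending on $x,y$. In an eigenbasis of $M$, with eigenvalues $\omega_j\in[0,\Lambda]$, these are the Stieltjes transforms of
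$$\frac1N\sum_jB_{jj}\,\delta_{\omega_j}\qquad\text{and}\qquad\frac1N\sum_{j,l}B_{jl}C_{lj}\,\delta_{(\omega_j,\omega_l)}.$$
The total variations are at most $\|B\|$ and, by Cauchy–Schwarz, $\|B\|\|C\|$.

The closed span in $C[0,\Lambda]$ of the functions $(\omega-x)^{-1}$, $x<0$, contains their $x$-derivatives, hence all positive powers of $(1+\omega)^{-1}$. By Stone–Weierstrass it is the whole space. Consequently the products $(\omega-x)^{-1}(\omega'-y)^{-1}$ with $x\ne y$ span a dense subspace of $C([0,\Lambda]^2)$.

By Sect. 4.2 and the total variation bound, the integral of every continuous function therefore converges in probability to a constant. The Riesz theorem provides deterministic limiting measures, and by density these are characterized by their transforms. In particular the traces converge for all $x,y\notin[0,\Lambda]$ to holomorphic limits. The identity theorem extends (E1)–(E7) to that domain.

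Conditionally on $X,\Theta,\Omega$, each function in (5) is a quadratic form in a standard gaussian vector of dimension $d+n+N$, with a matrix of norm $O(1/d)$. Its conditional variance is thus $O(1/d)$. The vector $v$ is centered and independent of $(k,b)$, and
$$\mathbb E\,vv^T=\frac{r^2}NI,\qquad \mathbb E\,bk^T=\frac1dA^TPT^T,\qquad \mathbb E\,bb^T=A^T\Big(\frac{PP^T}d+\frac{s^2}NI\Big)A.$$
So $G_0,U_0,Q_0$ have conditional mean zero, while the conditional means of $K,L_0,V,H_0,W$ are
$$\hat\tau_x,\qquad r^2\hat g_x,\qquad s^2(1+x\hat g_x)+\tfrac1d\operatorname{Tr}P^TP-\hat h_x,\qquad r^2\hat q_1,\qquad s^2\hat w+\hat q_2.$$
Since $\frac1d\operatorname{Tr}P^TP\to c$, this proves (8) and $\bar G_0=\bar U_0=\bar Q_0=0$.

Insert these limits in (6). The kernels are entire, so the contour may be taken around $[0,\Lambda]$. Fubini's theorem and $\mathcal R_x\{\varphi(x)/(\omega-x)\}=\varphi(\omega)$ give (7). This completes the proof of Results 3.1 and 3.2. $\square$

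## 5 Conclusion

The learning curves of [1] follow from the five relations (15) and the resolvent identity, and computing them requires solving only the scalar equation (9). The distribution of the features enters these relations through (14) and the symmetry between samples and neurons. For anisotropic data this symmetry is lost. It would be interesting to know whether a weighted form of (15d) still reduces the dynamics to one-resolvent quantities in that case.

## References

[1] A. Bodin and N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. *NeurIPS*, 2021. arXiv:2110.11805.

[2] M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116, 2019.

[3] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak and I. Sutskever. Deep double descent: where bigger models and more data hurt. *ICLR*, 2020.

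[4] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[5] S. Mei and A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*, 75, 2022.

[6] A. Bodin and N. Macris. Gradient flow in the gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757.

[7] A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette and C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.

[8] C. Li and N. Goldenfeld. Universality and equivalence classes in machine learning dynamics. arXiv:2612.38108.

[9] H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.

[10] C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 28, 2018.

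[11] J. W. Rocks and P. Mehta. Memorizing without overfitting: bias, variance, and interpolation in over-parameterized models. arXiv:2010.13933.

[12] G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.

[13] J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

[14] S. Péché. A note on the Pennington–Worah distribution. *Electron. Commun. Probab.*, 24, 2019.

[15] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2, 2013.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Removing the assumptions

We prove Result 3.3, so $Z$ is now the true non-linear feature matrix. We use two further standard facts.

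- The gaussian Poincaré inequality: $\operatorname{Var}\varphi(\gamma)\le\mathbb E\|\nabla\varphi(\gamma)\|^2$.
- For orthonormal Hermite polynomials and jointly gaussian standard variables $G,G'$, we have $\mathbb E\,\mathrm{He}_j(G)\mathrm{He}_l(G')=\mathbf 1_{j=l}\,(\mathbb E\,GG')^j$.

We write $\|\cdot\|_*$ for the nuclear norm and $O_P,o_P$ for bounds in probability. For random vectors $z,\tilde z$, Cauchy–Schwarz gives
$$\|\mathbb E\,zz^T-\mathbb E\,\tilde z\tilde z^T\|_*\le\|z-\tilde z\|_{L^2}\big(\|z\|_{L^2}+\|\tilde z\|_{L^2}\big). \tag{19}$$

### A.1 Second moments

Let $\theta\in\mathbb R^d$ and $\gamma\in\mathbb R^n$ be independent standard gaussian vectors. Let $\Delta_X$ be the difference between the second moment matrices, given $X$, of
$$\big(\sigma(X\theta/\sqrt d),\ \theta\big)\qquad\text{and}\qquad\big(\mu X\theta/\sqrt d+\nu\gamma,\ \theta\big).$$
We claim that $\|\Delta_X\|_*=O_P(\sqrt d)$ when $\sigma$ is Lipschitz.

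Let $x_j$ be the rows of $X$ and put $\varrho_j=\|x_j\|/\sqrt d$. Rescaling every row to norm $\sqrt d$ moves both vectors by $O\big(\sum_j(\varrho_j-1)^2\big)=O_P(1)$ in mean square. By (19), this changes $\Delta_X$ by $O_P(\sqrt d)$ in nuclear norm.

After rescaling, the Hermite formula shows that the only non-zero entries of $\Delta_X$ have indices $j\ne l$ with $j,l\le n$. They are at most $\nu^2(x_j^Tx_l/d)^2$ in absolute value. Since $\mathbb E(x_j^Tx_l/d)^4\le3/d^2$, we get $\|\Delta_X\|_F=O_P(1)$, and the claim follows.

### A.2 Lipschitz activations

Let $\sigma$ be Lipschitz. Given $X$, the vector $z=(\alpha,\vartheta)$ is a function of the $i$-th row of $\Theta$ with Lipschitz constant $O_P(d^{-1/2})$, and $\|z\|$ is tame. For $B$ of tame norm, depending only on $X$ and the other neurons, the Poincaré inequality shows that $z^TBz$ has conditional variance $O_P(1/d)$. Its conditional mean differs from the gaussian one by $O(\|B\|\,\|\Delta_X\|_*/d)=o_P(1)$. So (14) holds.

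Apart from the case $\mu=0$, Sects. 4.1–4.3 used only (14), exchangeability of the neurons and transposition. They used no bound on $\|A\|$. Hence, for Lipschitz $\sigma$ with $\mu\ne0$, the traces (12) have the limits of Result 3.2 at distinct $x,y<0$.

### A.3 General activations

Given $\epsilon>0$, choose a centered Lipschitz $\tilde\sigma$ with $\tilde\mu\ne0$ and $\mathbb E(\sigma(G)-\tilde\sigma(G))^2\le\epsilon^2$. Let $\tilde A$ be its normalized feature matrix.

With probability tending to one, all $|\varrho_j-1|\le d^{-1/3}$ and all entries of $X\Theta^T/\sqrt d$ lie in $[-\log d,\log d]$. Given $X$, the entries of row $j$ have law $\mathcal N(0,\varrho_j^2)$. For such $\varrho_j$ and large $d$, this law has density at most twice the standard one on $[-\log d,\log d]$. The expectation of $\|A-\tilde A\|_F^2$ restricted to this event is therefore at most $2n\epsilon^2$. By Markov's inequality, $\|A-\tilde A\|_F^2\le2n\epsilon$ with probability at least $1-\epsilon-o(1)$.

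For $x<0$, the matrix
$$\begin{pmatrix}-xI&A^T\\A&-I\end{pmatrix}^{-1}=\begin{pmatrix}R_x&R_xA^T\\AR_x&-S_x\end{pmatrix}$$
has norm bounded in terms of $x$ alone. By the resolvent identity, it moves by $O(\|A-\tilde A\|_F)$ in Frobenius norm when $A$ is replaced by $\tilde A$. So the traces (12) move by $O(\sqrt\epsilon)$ with probability at least $1-\epsilon-o(1)$.

The root $\zeta_x\in[0,c/|x|]$ of (9) is unique, hence continuous in $(\mu,\nu)$, and so are all the expressions of Result 3.2. Letting $\epsilon\to0$ proves convergence of the traces for $\sigma$ at distinct $x,y<0$.

The conditional mean and variance computation of Sect. 4.4 involves $A$ only through the bounded matrices $R_x$, $AR_x$, $AR_xA^T$ and their analogues at $y$. So the eight functions (5) also converge at these points, to the same limits as for $Z_{\rm lin}$.

### A.4 Complex arguments and time dependence

Let $\mathcal F$ be the space of continuous $\varphi:\mathbb R_+\to\mathbb C$ such that $(1+\omega)\varphi(\omega)$ has a finite limit at infinity, with norm $\sup_\omega(1+\omega)|\varphi(\omega)|$. The closed span of the functions $(\omega-x)^{-1}$, $x<0$, contains all positive powers of $(1+\omega)^{-1}$. By the Weierstrass theorem in the variable $(1+\omega)^{-1}\in[0,1]$, this span is all of $\mathcal F$.

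The norm of $\mathcal F$ dominates $\|\varphi(M)\|$, $\|A\varphi(M)\|$ and $\|A\varphi(M)A^T\|$. Replacing $R_x,R_y$ in (5) by $\varphi_1(M),\varphi_2(M)$ therefore gives linear or bilinear forms on $\mathcal F$ of norm $O_P(1)$. By A.3 and density, they converge in probability for all $\varphi_1,\varphi_2\in\mathcal F$. The limits are the integrals against the measures of Result 3.1, or zero for $G_0,U_0,Q_0$.

Taking $\varphi(\omega)=(\omega-x)^{-1}$ with $x\in\mathbb C\setminus\mathbb R_+$ proves Assumptions 2.1, since the limits extend holomorphically off $[0,\Lambda]$.

For $t\in(0,\infty]$, all the kernels in (6) belong to $\mathcal F$ and depend continuously on $\delta>0$. Here $e_\infty=0$ and $f_\infty(\omega)=1/(\omega+\delta)$. Together with $\|\beta\|^2/d\to1$ and $\|Y\|^2/n\to1+s^2$, this gives $\mathcal H^{\rm train}_t\to\bar{\mathcal H}^{\rm train}_t$ and $\mathcal H^{\rm lin}_t\to\bar{\mathcal H}^{\rm test}_t$ in probability.

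### A.5 The test error

Define $\Delta_\Theta$ as in A.1, with $\Theta$ in place of $X$. Then
$$\mathcal H^{\rm test}_t-\mathcal H^{\rm lin}_t=z^T\Delta_\Theta z,\qquad z=\big(a_t/\sqrt N,\ -\beta/\sqrt d\big).$$
Given $X$ and $\Theta$, equation (4) shows that $z$ is centered, with covariance of norm $O_P(1/d)$. The conditional mean of $|z^T\Delta_\Theta z|$ is thus at most $\|\Delta_\Theta\|_*\,O_P(1/d)$. It suffices to prove $\|\Delta_\Theta\|_*=o_P(d)$.

For Lipschitz $\sigma$ this follows from A.1. In general, approximate $\sigma$ within $\epsilon$ in $L^2(\mathcal N(0,\varrho^2))$ by a Lipschitz function, and recenter that function at a cost $O(\epsilon)$. The parameters $\mu,\nu$ change by $O(\epsilon)$.

With probability tending to one, every row of $T$ has norm in $[\frac12,\varrho]$. Each coordinate of $Tx_0$ then has density at most $2\varrho$ times that of $\mathcal N(0,\varrho^2)$. By (19), the approximation changes $\Delta_\Theta$ by $O(\epsilon d)$ in nuclear norm. Letting $\epsilon\to0$ completes the proof of Result 3.3. $\square$
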